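\documentclass[12pt,a4paper]{article}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{When equilibrium prices reveal affection and welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an exchange economy with \textit{purely affective interaction}, individuals care about their own consumption and the welfare of others. For smooth, convex preferences and non-explosive affection, we characterize the economies in which competitive equilibria are Pareto optimal, and we ask whether market data can tell. Suppose that it is known who cares about whom, and that this network satisfies a separation condition. Then, generically, equilibrium prices, observed as individual endowments vary, determine all utility functions up to increasing transformations. Moreover, the sign and the strength of every affective tie are generically given by a rational formula, which depends only on the network, in finitely many derivatives of the aggregate demand for one commodity. Two commodities suffice, and no individual consumption is observed. For reciprocal networks without isolated individuals, the condition is that no individual's circle be contained in that of another, and it is sharp: if it fails, no economy with uniformly non-explosive affection is identified.
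\end{abstract}

\section{Introduction}

In a \textit{purely affective interaction}, what others do matters to an individual only through the welfare that they attain. Here, the interaction takes place in competitive markets, and we ask two questions. When are equilibrium allocations Pareto optimal? And can an observer of the markets tell?

\citet{rv} and \citet{hmp} proved that, with suitable limits on mutual affection, equilibria of purely affective games are optimal. The latter paper showed by example that this fails in economies, and it closed with the problem of characterizing those in which competitive allocations are optimal. \citet{winter}, \citet{parks} and \citet{dhkrs} gave sufficient conditions for one or both of the welfare theorems. \citet{lzz} obtained an exact condition for Cobb-Douglas economies with consumption externalities on networks, and an allocation-dependent version of it for general utilities.

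We assume throughout that preferences are smooth and convex, and that affection is non-explosive. The answer to the first question (Theorem~\ref{welfare}) is then a condition of the kind introduced by \citet{samuelson} for public goods, and applied to redistribution by \citet{hr} and \citet{bergstrom}. Equilibria are weakly optimal for all distributions of given resources if and only if, at each of them, no individual is so loved that the others together would pay more than a dollar for a dollar's worth of her welfare. No concavity in the welfare of others is required.

The second question is the harder one, and what is known suggests a negative answer. With selfish individuals, the dependence of equilibrium prices on endowments has testable implications \citep{bm}, and it generically identifies preferences \citep{cekp}. With unrestricted externalities, few restrictions survive \citep{carvajal}, and identification is impossible: adding to a utility function any function of the consumption of others leaves behavior unchanged. With separable externalities, individuals trade as if they were selfish \citep{dhkrs}.

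Our main result is that purely affective externalities are different. Suppose that the network of affective ties is known and \emph{separated}. For reciprocal ties, this means that nobody is isolated and that no individual's circle is contained in that of another. Then, generically, the willingness of any individual to pay for the welfare of any other is a rational function of finitely many derivatives of the aggregate demand for a single commodity (Theorem~\ref{formula}), and equilibrium prices determine the entire economy, up to the scales in which utilities are measured (Theorem~\ref{ident}). Prices thus reveal whether the market allocation is optimal, and which transfers improve on it if it is not. The economies to which this applies are residual among those with uniformly non-explosive affection, although they exclude the linearly separable ones. Among generic economies on separated networks that satisfy a dominant diagonal condition, the network is identified as well (Proposition~\ref{network}). For reciprocal ties and no isolated individuals, separation is necessary: without it, no uniformly non-explosive economy is identified (Corollary~\ref{sharp}).

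That missing links help to identify social effects is familiar from the linear model of \citet{bdf}. One part of our separation condition, and the intersection argument that uses it, appear in nonlinear independent component analysis \citep{lachapelle,znz}. In that literature, the outcome at every node is observed. Here, individual demands are observed only through their sum, as a function of incomes, and incomes are themselves unknown functions of prices and utility levels. Recovering the summands is the main step of the proof.

\section{Affective economies}

Individuals are $i=1,\dots,n$, and there are $\ell\geq2$ commodities. Allocations are
\[
x=(x_1,\dots,x_n),\qquad x_i\in\R^\ell_{++},
\]
profiles of utility levels are $u\in\R^n$,\footnote{We write $u'\gg u$ if $u'_i>u_i$ for all $i$, and $u'>u$ if $u'\geq u$ and $u'\neq u$.} and utility functions are $V_i(x_i,u_{-i})$. A pair $(x,u)$ is \textit{consistent} if
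\[
u_i=V_i(x_i,u_{-i}),\qquad i=1,\dots,n.
\]
The Jacobian of $V=(V_1,\dots,V_n)$ with respect to $u$ is $J_x(u)$.

\begin{assumption}
Every $V_i$ is infinitely differentiable. For every $u_{-i}$, the function $V_i(\cdot,u_{-i})$ has a strictly positive gradient, a Hessian that is negative definite on the orthogonal complement of the gradient, range $\R$, and upper contour sets that are closed in $\R^\ell$.
\end{assumption}

\begin{assumption}
At every consistent $(x,u)$, the matrix $I-J_x(u)$ is a P-matrix: its principal minors are positive.
\end{assumption}

Assumption 1 is that of smooth consumer theory \citep{mascolell}. Assumption 2 is the non-explosive affection of \citet{hmp}, required only at consistent pairs. An \textit{economy} is a profile $V$ that satisfies both. It is \textit{uniformly non-explosive} if the matrices $I-J_x(u)$, for all $(x,u)$, consistent or not, lie in a compact set of P-matrices.

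\bigskip
\noindent\textbf{Gale-Nikaido Lemma} [\citet{gn}, Theorems 2 and 4]
\textit{(i) If $A$ is a P-matrix and $y\neq0$, then $y_i(Ay)_i>0$ for some $i$. (ii) A differentiable map of $\R^n$ into itself whose Jacobian is everywhere a P-matrix is injective.}
\bigskip

Prices $p\gg0$ are normalized by $p_\ell=1$. A \textit{competitive equilibrium} for endowments $\omega=(\omega_1,\dots,\omega_n)\gg0$ consists of prices $p$ and a consistent pair $(x,u)$, such that $\sum_ix_i=\sum_i\omega_i$ and each $x_i$ maximizes $V_i(\cdot,u_{-i})$ subject to $px_i\leq p\omega_i$.

The set
\[
C_i(u)=\{x_i:V_i(x_i,u_{-i})\geq u_i\}
\]
has a unique cheapest point $h_i(p,u)$, which costs $e_i(p,u)$. These functions are smooth, the pair $(h(p,u),u)$ is consistent, and, by the envelope theorem, $\partial e_i/\partial p_c=h_{i,c}$ for $c<\ell$ and
\begin{equation}\label{A}
A(p,u):=D_ue(p,u)=\operatorname{diag}(\mu)^{-1}\bigl(I-J_{h(p,u)}(u)\bigr),
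\end{equation}
where $\mu_i>0$ is the marginal utility of income. Thus $A$ is a P-matrix. We write $E=\sum_ie_i$. The equilibrium conditions are
\begin{equation}\label{eq}
x=h(p,u),\qquad e_i(p,u)=p\omega_i\ \text{ for all } i,\qquad\sum_ih_i(p,u)=\sum_i\omega_i.
\end{equation}
Every $(p,u)$ satisfies them for some endowments, for instance $\omega=h(p,u)$, and we refer to it as an equilibrium.

The \textit{affection} of $i$ for $j\neq i$ at $(p,u)$ is
\[
\theta_{ij}=-\frac{A_{ij}}{A_{jj}}=\frac{\mu_j}{\mu_i}\,\frac{\partial V_i}{\partial u_j}.
\]
It is what $i$ would pay for an increase in the welfare of $j$ that is worth one dollar to $j$. It is negative in case of spite, and it does not depend on the scales in which utilities are measured.

Given an aggregate endowment $\bar\omega\gg0$, a consistent pair is \textit{feasible} if $\sum_ix_i\leq\bar\omega$. A feasible pair $(x,u)$ is \textit{Pareto optimal} if no feasible pair has $u'>u$, and \textit{weakly Pareto optimal} if none has $u'\gg u$.

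\begin{theorem}\label{welfare}
Fix an economy and an aggregate endowment $\bar\omega$, and consider the competitive equilibria for all distributions of $\bar\omega$.
\begin{enumerate}
\item[(a)] They are all weakly Pareto optimal if and only if, at each of them,
\begin{equation}\label{sam}
\sum_{i\neq j}\theta_{ij}\leq1,\qquad j=1,\dots,n.
\end{equation}
If \eqref{sam} fails at one of them, every individual is better off at another.
\item[(b)] They are all Pareto optimal if and only if, in addition, the set of their utility profiles contains no segment parallel to a coordinate axis. This is so if the inequalities \eqref{sam} are always strict.
\item[(c)] Every weakly Pareto optimal pair arises at one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $C(u)=\sum_iC_i(u)\subset\R^\ell_{++}$ is closed and convex, and, with any point, it contains all larger ones. Let
\[
\rho(u)=\min\{t:t\bar\omega\in C(u)\}
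\]
be the coefficient of resource utilization of \citet{debreu}, and write $\rho(u)\bar\omega=\sum_ix_i$ with $x_i\in C_i(u)$. A vector that supports $C(u)$ at this point supports each $C_i(u)$ at $x_i$, and so it is proportional to the gradient of $V_i$ there. Hence
\[
t\bar\omega=\sum_ih_i(p,u)
\]
has exactly one solution $(t,p)$, and $t=\rho(u)$. By the properties of Slutsky matrices, the derivative of the right side in $(p_1,\dots,p_{\ell-1})$ is injective with range $p^\perp$, which does not contain $\bar\omega$. The solution is therefore smooth in $u$. Differentiating and multiplying by $p$,
\begin{equation}\label{grad}
p\bar\omega\,\frac{\partial\rho}{\partial u_j}=\frac{\partial E}{\partial u_j}=A_{jj}\Bigl(1-\sum_{i\neq j}\theta_{ij}\Bigr).
\end{equation}
By the Gale-Nikaido Lemma, applied to the transpose of $A$ and $y=(1,\dots,1)$, at least one of these derivatives is positive.

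A profile $u$ is feasible exactly when $\rho(u)\leq1$, and competitive exactly when $\rho(u)=1$. In the latter case, $p\bar\omega=E(p,u)$, so that $h(p,u)$ is the only feasible allocation consistent with $u$. Since $\rho(u)<1$ allows all utilities to increase, (c) follows.

If \eqref{sam} fails, the gradient of $\rho$ has entries of both signs, and it is orthogonal to some $d\gg0$. A curve in the hypersurface $\{\rho=1\}$ with tangent $d$ leads to equilibria that everyone prefers.

Suppose that \eqref{sam} holds on $\{\rho=1\}$. Along a line with direction $d\gg0$, the derivative of $\rho$ is positive wherever $\rho=1$. Therefore
\[
\rho(u)\geq1\ \text{ and }\ u'\gg u\quad\Longrightarrow\quad\rho(u')>1,
\]
which proves (a). By continuity, each of the inequalities $\rho\geq1$ and $\rho>1$ is preserved when $u$ weakly increases. So, if $\rho(u)=1$ and $u'>u$ is feasible, then $\rho=1$ on the box between $u$ and $u'$. The box contains a segment parallel to an axis, on which one of the inequalities \eqref{sam} is an equality. Conversely, such a segment contradicts optimality. This proves (b).
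\end{proof}

\subsection*{The case of concave affection}

With concavity, each equilibrium can be judged on its own.

\begin{claim}\label{concave}
If every $V_i$ is concave in $(x_i,u_{-i})$, a competitive equilibrium is weakly Pareto optimal if and only if it satisfies \eqref{sam}. It is Pareto optimal if the inequalities are strict.
\end{claim}

\begin{proof}
Necessity is in Theorem~\ref{welfare}. The function $E(p,\cdot)$ is convex, and a feasible $u'$ satisfies $E(p,u')\leq p\bar\omega=E(p,u)$. Hence $D_uE(p,u)(u'-u)\leq0$. By \eqref{grad}, $D_uE(p,u)$ is non-negative and non-zero, and it is strictly positive if the inequalities are strict.
\end{proof}

\section{Revealed affection}

Neither utility levels nor affections are observed. Two economies have \textit{the same equilibrium prices} if their sets of equilibrium prices coincide for every $\omega$.

By the Gale-Nikaido Lemma, $(p,u)\mapsto(p,e(p,u))$ is a diffeomorphism onto an open set $\Omega$ of prices and incomes $(p,w)$. \textit{Aggregate demand} is the function $Z$ on $\Omega$ defined by
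\[
Z(p,e(p,u))=\sum_ih_i(p,u).
\]
By \eqref{eq}, $p$ is an equilibrium price for $\omega$ if and only if, with $w_i=p\omega_i$, we have $(p,w)\in\Omega$ and $Z(p,w)=\sum_i\omega_i$. Every point of $\Omega$ arises in this way. Thus, \emph{to observe equilibrium prices is to observe $\Omega$ and $Z$.} The first coordinate of $Z$ is $z$.

A \textit{network} $N$ assigns to each individual a set of individuals $N_i\ni i$, her \textit{circle}. An economy is \textit{on $N$} if $V_i$ does not depend on $u_j$ for $j\notin N_i$. Then neither does $e_i$. The network is \textit{separated} if $N_i\neq\{i\}$ for every $i$ and, for all $j\neq k$,
\begin{enumerate}
\item[(S1)] $N_j$ is not contained in $N_k$, and
\item[(S2)] some circle contains $j$ but not $k$.
\end{enumerate}
It is \textit{reciprocal} if $j\in N_i$ implies $i\in N_j$; the feelings in the two directions may differ in sign and in strength. For reciprocal networks, (S1) and (S2) are the same condition.

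An economy $V$ on $N$ is \textit{identified} if, for every economy $\tilde V$ on $N$ with the same equilibrium prices, there are increasing diffeomorphisms $\psi_i$ of $\R$ with
\begin{equation}\label{same}
\tilde V_i\bigl(x_i,(\psi_j(u_j))_{j\neq i}\bigr)=\psi_i\bigl(V_i(x_i,u_{-i})\bigr),\qquad i=1,\dots,n.
\end{equation}
The two economies then have the same affections and the same Pareto ranking of allocations.

An equilibrium $(p,u)$ of an economy on $N$ is \textit{generic} if the partial derivatives of positive order of $e_i$ with respect to $p_1$ and $(u_j)_{j\in N_i}$, taken together for $i=1,\dots,n$, are algebraically independent there: they satisfy no non-zero polynomial equation with rational coefficients. An economy is \textit{generic} if its generic equilibria are dense in the space of pairs $(p,u)$. Proposition~\ref{residual} justifies the term.

\subsection*{Formal economies}

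We first work with Taylor series at one equilibrium. All prices but the first are held fixed, and $q$, $u$ and $w$ denote deviations of $p_1$, utility levels and incomes.

A \textit{formal economy} on $N$ is a profile of formal power series
\[
e_i\in\C[[q,(u_j)_{j\in N_i}]],\qquad i=1,\dots,n,
\]
without constant terms, such that $A=D_ue(0)$ is invertible. Its \textit{aggregate} is the series $z\in\C[[q,w]]$ defined by
\begin{equation}\label{agg}
z(q,e(q,u))=\sum_i\frac{\partial e_i}{\partial q}(q,u).
\end{equation}
Each coefficient of $z$ is a polynomial, with rational coefficients, in $1/\det A$ and finitely many coefficients of $e$. The formal economy is \textit{generic} if the coefficients of the non-constant monomials of all the $e_i$ are algebraically independent over $\mathbb{Q}$. The Taylor series at a generic equilibrium form a generic formal economy, and its aggregate is the Taylor series of the observed $z$.

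The idea is the following. A rapidly varying change in the preferences of $i$ changes aggregate demand, to leading order, by a function of the price and of the utility levels in her circle. If two generic economies have the same aggregate, every such change in one can be matched by a change in the other, and this forces their circles to occupy the same directions in the space of prices and incomes. The first lemma isolates the leading order.\footnote{It is an elementary instance of the Ore property of rings of differential operators.} Vector fields and differential operators have coefficients in $\mathcal O=\C[[q,w]]$.

\begin{lemma}\label{ore}
Let $Y_1,\dots,Y_n$ be vector fields and $M_1,\dots,M_n$ differential operators. There are integers $r_k\geq0$, with sum $r$, and an operator
\[
T=Y_n^{r_n}\cdots Y_1^{r_1}+(\text{terms of order less than }r),
\]
such that $TM_kf=0$ for every $k$ and every $f\in\mathcal O$ with $Y_kf=0$.
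\end{lemma}

\begin{proof}
Consider one pair $(Y,M)$. Let $M^{(0)}=M$ and $M^{(s+1)}=YM^{(s)}-M^{(s)}Y$. None of these operators has order above that of $M$. Operators of bounded order form a finitely generated module over the Noetherian ring $\mathcal O$, so that
\[
M^{(m)}=\sum_{s<m}a_sM^{(s)}
\]
for some $m$ and $a_s\in\mathcal O$. If $Yf=0$, then $Y^sMf=M^{(s)}f$ for all $s$. Hence $Y^m-\sum_{s<m}a_sY^s$ annihilates $Mf$.

Let $T_k$ be the operator so obtained, successively for $k=1,\dots,n$, from the pair $(Y_k,\,T_{k-1}\cdots T_1M_k)$. Then $T=T_n\cdots T_1$ is as required.
\end{proof}

\begin{lemma}\label{key}
Let $e$ and $\tilde e$ be generic formal economies on separated networks $N$ and $\tilde N$, with the same aggregate. There are a permutation $\pi$ and numbers $c_j\neq0$, such that
\[
A_{i\pi(j)}=c_j\tilde A_{ij}\qquad\text{for all } i,j.
\]
If $\tilde N=N$, then $\pi$ is the identity.
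\end{lemma}

\begin{proof}
Through $w=e(q,u)=\tilde e(q,\tilde u)$, both $(q,u)$ and $(q,\tilde u)$ are systems of coordinates for $\mathcal O$. Let $\nabla$ and $\tilde\nabla$ be the partial derivatives with respect to $q$ in the two systems. Among the differentials at the origin, consider the subspaces
\[
L_i=\operatorname{span}\{dq,\ du_j:j\in N_i\},\qquad
\tilde L_i=\operatorname{span}\{dq,\ d\tilde u_j:j\in\tilde N_i\}.
\]

\textit{Step 1: matching changes in preferences.} A derivation of $\C$ is an additive map $\delta:\C\to\C$ with $\delta(ab)=a\,\delta(b)+b\,\delta(a)$. Its values on an algebraically independent set can be prescribed arbitrarily \citep[chapter VIII]{lang}.\footnote{\citet{connelly} uses algebraic independence to similar effect in the theory of rigid frameworks: two configurations with the same measurements, one of them generic, are compared through their infinitesimal deformations.} Let $z^\delta$, $e_k^\delta$ and $\tilde e_k^\delta$ be the series obtained by applying $\delta$ to the coefficients of $z(q,w)$, $e_k(q,u)$ and $\tilde e_k(q,\tilde u)$. Each coefficient in \eqref{agg} is a finite sum of products, and applying $\delta$ gives
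\[
z^\delta(q,e)+\sum_kz_{w_k}(q,e)\,e_k^\delta=\sum_k\frac{\partial e_k^\delta}{\partial q}.
\]
The same holds for $\tilde e$, with the same $z^\delta$. Therefore, in $\mathcal O$,
\[
\sum_k(\nabla-z_{w_k})e_k^\delta=\sum_k(\tilde\nabla-z_{w_k})\tilde e_k^\delta.
\]
Fix $i$ and a polynomial $\phi$ in $q$ and $(u_j)_{j\in N_i}$ without constant term. Since $e$ is generic, we can choose $\delta$ with $e_i^\delta=\phi$ and $e_k^\delta=0$ for $k\neq i$. Hence there are series $f_k$ in $q$ and $(\tilde u_j)_{j\in\tilde N_k}$, such that
\begin{equation}\label{match}
(\nabla-z_{w_i})\phi=\sum_k(\tilde\nabla-z_{w_k})f_k.
\end{equation}

\textit{Step 2: every $L_i$ is contained in some $\tilde L_k$.} Suppose that $L_i$ is not. A complex vector space is not a finite union of proper subspaces, so there is $\xi\in L_i$ that lies in no $\tilde L_k$ and has $\xi(\nabla)\neq0$. For each $k$, there is then an index $j\notin\tilde N_k$ for which the vector field $Y_k=\partial/\partial\tilde u_j$ has $\xi(Y_k)\neq0$.

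Apply Lemma~\ref{ore} to these fields and to $M_k=\tilde\nabla-z_{w_k}$. The resulting operator $T$ and the integer $r$ do not depend on $\phi$. Since $Y_kf_k=0$, \eqref{match} gives
\[
T(\nabla-z_{w_i})\phi=0\qquad\text{for every admissible }\phi.
\]
Let $\zeta$ be the linear form in $q$ and $(u_j)_{j\in N_i}$ with $d\zeta=\xi$, and take $\phi=\zeta^{r+1}$. Then
\[
(\nabla-z_{w_i})\phi=(r+1)\,\xi(\nabla)\,\zeta^r-z_{w_i}\zeta^{r+1}.
\]
When $T$ is applied and the result is evaluated at the origin, only the leading term of $T$, acting on $\zeta^r$, contributes. The value is
\[
(r+1)!\;\xi(\nabla)\prod_k\xi(Y_k)^{r_k}\neq0,
\]
a contradiction.

\textit{Step 3: $L_i=\tilde L_i$.} By Step 2, applied in both directions, $L_i\subseteq\tilde L_k\subseteq L_{i'}$ for some $k$ and $i'$. By (S1), $i'=i$, and so $L_i=\tilde L_k$. Since $w_k=\tilde e_k$, we have $dw_k\in\tilde L_k=L_i$. But the coefficient of $du_j$ in $dw_k$ is $A_{kj}$, which is non-zero for every $j\in N_k$. Thus $N_k\subseteq N_i$, and $k=i$ by (S1).

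\textit{Step 4: individual utility levels.} By (S2), the intersection of the spaces $\tilde L_i$ with $j\in\tilde N_i$ is spanned by $dq$ and $d\tilde u_j$. By Step 3, it is also spanned by $dq$ and the $du_s$ with
\[
s\in\bigcap_{i\,:\,j\in\tilde N_i}N_i.
\]
This set therefore has a single element, $\pi(j)$, which is $j$ if $\tilde N=N$. Modulo $dq$, we have $d\tilde u_j=c_j\,du_{\pi(j)}$. Since the $d\tilde u_j$ are independent modulo $dq$, $\pi$ is a permutation and $c_j\neq0$. Comparing the two expansions of $dw_i$ completes the proof.
\end{proof}

\subsection*{Identification}

Uniqueness among generic formal economies yields an identity that holds in every economy on the network.

\begin{theorem}\label{formula}
Let $N$ be separated. There are polynomials $S$ and $R_{ij}$, with integer coefficients that depend only on $N$, in finitely many partial derivatives of $z$ with respect to $p_1,w_1,\dots,w_n$, such that
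\[
S\,\theta_{ij}=R_{ij},\qquad i\neq j,
\]
at every equilibrium of every economy on $N$, and $S\neq0$ at every generic equilibrium.
\end{theorem}

\begin{proof}
Fix a generic formal economy $e$ on $N$; one exists because $\C$ has infinite transcendence degree over $\mathbb{Q}$. Let $K$ be the countable field generated by the coefficients of its aggregate $z$, and let $\sigma$ be an automorphism of $\C$ that fixes $K$. Applying $\sigma$ to the coefficients of $e$ gives a generic formal economy on $N$ which, by \eqref{agg}, has the same aggregate. By Lemma~\ref{key}, the columns of $\sigma(A)$ are multiples of the corresponding columns of $A$. Thus $\sigma$ fixes $\theta_{ij}=-A_{ij}/A_{jj}$.

A complex number that is fixed by all such automorphisms lies in $K$. So $\theta_{ij}=R_{ij}/S$, where $R_{ij}$ and the common denominator $S$ are integer polynomials in finitely many derivatives of $z$ at the origin, and $S\neq0$ at $e$.

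Now $A_{jj}R_{ij}+A_{ij}S$ and $S$ are polynomials, with rational coefficients, in $1/\det A$ and the coefficients of the formal economy. The first vanishes at an algebraically independent point, and so it vanishes for every formal economy on $N$. The second is not identically zero, and so it vanishes for no generic one. It remains to apply this to the Taylor series at an equilibrium.
\end{proof}

The condition $S\neq0$ can be checked in the data. Wherever it holds, all economies on $N$ that generate the data, generic or not, agree on who loves and who hates whom, and by how much.

\begin{theorem}\label{ident}
Every generic economy on a separated network is identified.
\end{theorem}

\begin{proof}
Let $V$ be generic, and let $\tilde V$ be any economy on $N$ with the same equilibrium prices. The two have the same $\Omega$ and $Z$. Hence
\begin{equation}\label{psi}
\tilde e(p,\psi(p,u))=e(p,u)
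\end{equation}
defines a smooth map $\psi$, and each $\psi(p,\cdot)$ is a diffeomorphism of $\R^n$. By Theorem~\ref{formula}, the affections of the two economies agree on a dense subset of $\Omega$, and so everywhere. Thus $A$ is $\tilde A$ times a positive diagonal matrix. Since $A=\tilde A\,D_u\psi$, that matrix is $D_u\psi$. Therefore $\psi_j=\psi_j(p,u_j)$, and it is increasing in $u_j$.

We show that $\psi$ does not depend on $p$. Fix $c<\ell$, and let
\[
b_j(p,u_j)=\frac{\partial\psi_j/\partial p_c}{\partial\psi_j/\partial u_j},\qquad
B=\sum_jb_j\,\partial_j,
\]
where $\partial_j=\partial/\partial u_j$. Subscripts on $E$ denote derivatives in $u$, and $b_j'=\partial_jb_j$. Sum \eqref{psi} over individuals and differentiate in $p_c$. The aggregate demands for commodity $c$ cancel, and what remains is
\[
BE=0.
\]
Since $b_j$ depends on no utility level but $u_j$, $Bf=0$ implies $B\partial_jf=-b_j'\,\partial_jf$. In particular,
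\[
BE_j=-b_j'E_j,\qquad BE_{jk}=-(b_j'+b_k')E_{jk}\quad\text{for }k\neq j,
\]
where the second equation is the derivative of the first. For each $j$, choose $k=k(j)\in N_j\setminus\{j\}$. Near a generic equilibrium, no $E_j$ vanishes. There, $B$ annihilates $E_{jk}/(E_jE_k)$, and hence also
\[
G_j=\frac1{E_j}\,\partial_j\Bigl(\frac{E_{jk}}{E_jE_k}\Bigr).
\]
So $(b_1,\dots,b_n)$ is in the kernel of the matrix with entries
\[
\partial_sG_j=\frac{E_{jjk(j)s}}{E_j^2E_{k(j)}}+(\text{terms in derivatives of $E$ of order at most }3).
\]
The derivative $t_j=\partial_j^3\partial_{k(j)}e_j$ enters only the entry with row and column $j$, and it does so linearly, with a non-zero coefficient. The determinant thus contains $t_1\cdots t_n$ with a non-zero coefficient. It is a non-zero rational function, over $\mathbb{Q}$, of the derivatives of $e$, and it does not vanish at a generic equilibrium. Hence $b_j=0$ on a dense set, and so everywhere.

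It follows that $\psi_j=\psi_j(u_j)$, an increasing diffeomorphism of $\R$. Expenditure functions determine upper contour sets, so \eqref{psi} gives $\tilde C_i(\psi(u))=C_i(u)$ for all $u$, which is \eqref{same}.
\end{proof}

The characterization of optimality can now be stated in terms of observables.

\begin{corollary}
In a generic economy on a known separated network, equilibrium prices determine the Pareto ranking of allocations. All competitive equilibria, for all endowments, are weakly Pareto optimal if and only if aggregate demand satisfies
\[
S\,\Bigl(S-\sum_{i\neq j}R_{ij}\Bigr)\geq0\quad\text{on }\Omega,\qquad j=1,\dots,n.
\]
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{ident}. The left side of the inequality is $S^2(1-\sum_{i\neq j}\theta_{ij})$, and $S\neq0$ on a dense set. Apply Theorem~\ref{welfare}.
\end{proof}

\subsection*{Generic economies}

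Give the profiles of smooth functions $V_i$ on $\R^\ell_{++}\times\R^{N_i\setminus\{i\}}$ the Whitney $C^\infty$ topology. They form a Baire space \citep[chapter 2]{hirsch}.

\begin{proposition}\label{residual}
For every network $N$, the uniformly non-explosive economies on $N$ form a non-empty open set. The generic ones are residual, and hence dense, in that set.
\end{proposition}

\begin{proof}
The set contains the selfish economy $V_i=\sum_c\log x_{i,c}$. The conditions on gradients and Hessians are open. The conditions on ranges and upper contour sets survive bounded perturbations, and uniform non-explosiveness survives uniformly small perturbations of $J$. So the set is open.

Fix a point $(p,u)$ with rational coordinates and a non-zero rational polynomial $Q$ in the derivatives that enter the definition of a generic equilibrium. There are countably many such choices, so it suffices to show that $Q\neq0$ at $(p,u)$ on an open and dense set of economies. Openness follows from the implicit function theorem, applied to the first order conditions for $h_i$.

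For density, let $\phi_i$ be a polynomial in $p_1$ and $(u_j)_{j\in N_i}$, of degree at most the highest order of differentiation in $Q$, and with small coefficients. Extend $e_i'=e_i+\phi_i$ to be homogeneous of degree one in prices, and let $h_i'$ be its gradient in prices. The map
\[
\bigl(p,(u_j)_{j\in N_i}\bigr)\mapsto\bigl(h_i(p,u),(u_j)_{j\in N_i\setminus\{i\}}\bigr)
\]
is a diffeomorphism: its inverse is given by $V_i$ and its normalized gradient. With $h_i'$ in place of $h_i$, it remains a diffeomorphism on a fixed neighborhood of the point. Let $V_i'$ be the $u_i$ coordinate of the inverse, so that $V_i'(h_i'(p,u),u_{-i})=u_i$. Both $p$ and the gradient of $V_i'$ are orthogonal to the range of $D_ph_i'$, which has dimension $\ell-1$. So they are proportional, and $h_i'$ satisfies the first order conditions for $V_i'$.

Let $\chi$ be a fixed cutoff function, of small support, that equals $1$ near the image of the point. As $\phi\to0$, the functions $V_i+\chi\,(V_i'-V_i)$ tend to $V_i$ in the Whitney topology. For small $\phi$, they form a uniformly non-explosive economy whose expenditure functions near $(p,u)$ are $e_i+\phi_i$. The value of $Q$ there is a non-zero polynomial in the coefficients of $\phi$, and it is non-zero for arbitrarily small $\phi$.
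\end{proof}

\subsection*{Unknown networks}

An economy has a \textit{dominant diagonal} if, at every consistent pair, there is $\eta\gg0$ with $\eta_i>\sum_{j\neq i}\eta_j\,|\partial V_i/\partial u_j|$ for all $i$. This is one of the stronger forms of non-explosiveness in \citet{hmp}. It removes the permutation in Lemma~\ref{key}.\footnote{\citet{lacerda} use stability for a similar purpose in linear models with feedback.}

\begin{proposition}\label{network}
Let $V$ and $\tilde V$ be generic economies with dominant diagonals, on separated networks $N$ and $\tilde N$. If they have the same equilibrium prices, then $\tilde N=N$, and \eqref{same} holds.
\end{proposition}

\begin{proof}
The generic equilibria of either economy form a dense subset of $\Omega$ that is a countable intersection of open sets. By Baire's theorem, some point is generic for both, and Lemma~\ref{key} applies there. Since $|A_{ij}|\eta_j<A_{ii}\eta_i$ for $j\neq i$, the identity is the only permutation $\tau$ that maximizes $\prod_i|A_{i\tau(i)}|$. The same holds for $\tilde A$. But, by Lemma~\ref{key}, the maximizer for $\tilde A$ is $\pi^{-1}$. So $\pi$ is the identity, and $A$ and $\tilde A$ have the same non-zero entries. By genericity, $\tilde N=N$, and Theorem~\ref{ident} applies.
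\end{proof}

\section{Examples}

\begin{example}[Separable affection]
Let
\[
V_i(x_i,u_{-i})=\sum_c\alpha_c\log x_{i,c}+\sum_{j\neq i}a_{ij}u_j,
\]
where $\alpha\gg0$, $\sum_c\alpha_c=1$ and $I-(a_{ij})$ is a P-matrix. Then $\theta_{ij}=a_{ij}w_i/w_j$. By Claim~\ref{concave}, an equilibrium is weakly optimal if and only if
\[
w_j\geq\sum_{i\neq j}a_{ij}w_i,\qquad j=1,\dots,n:
\]
nobody is too poor relative to those who love her.

Aggregate demand, $z=\alpha_1\sum_iw_i/p_1$, does not depend on the $a_{ij}$. On a separated network, therefore, $S=0$ throughout, and genericity cannot be dropped from Theorem~\ref{ident}. Identification comes from the effect of the welfare of others on marginal rates of substitution. By Proposition~\ref{residual}, this effect can be arbitrarily small.
\end{example}

\begin{example}[Love and spaghetti]
In the closing example of \citet{hmp},
\[
V_1=\sqrt{x_1}+m_1+au_2,\qquad V_2=\sqrt{x_2}+m_2+bu_1.
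\]
These functions do not satisfy the boundary conditions in Assumption 1, but affections are defined as before: $\theta_{12}=a$ and $\theta_{21}=b$. Condition \eqref{sam} reads $a\leq1$ and $b\leq1$. This agrees with the optimality found there for $a,b<1$, and with its failure at $a=2$, $b=1/4$.
\end{example}

\begin{example}[One missing tie each]
Let $n\geq3$, let $\tau$ be a permutation without fixed points, and let $i$ care about everyone except $\tau(i)$. The circles are distinct and of equal size, and the circle of $\tau^{-1}(k)$ contains everyone but $k$. So the network is separated. Identification does not require sparseness.

The smallest case is
\[
N_1=\{1,2\},\qquad N_2=\{2,3\},\qquad N_3=\{3,1\}.
\]
With two commodities, a single relative price, observed as endowments vary, generically determines all three utility functions. If $3$ is added to $N_1$, every circle that contains $1$ contains $3$, and Theorem~\ref{nested} below applies instead.
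\end{example}

\begin{example}[Large societies]
A reciprocal network without triangles, in which everyone has at least two ties, is separated. Indeed, if $N_j\subseteq N_k$, then $j$, $k$ and another member of $N_j$ would form a triangle.

If reciprocal ties form independently with a fixed probability $\beta\in(0,1)$, the probability that no third individual is tied to $j$ and not to $k$ is $(1-\beta+\beta^2)^{n-2}$. The network is therefore separated with probability at least $1-n^2(1-\beta+\beta^2)^{n-2}$, which tends to $1$.
\end{example}

\section{Economies with nested circles}

If $j$ never appears in a circle without $k$, concern for one can be mistaken for concern for the other. To show this, we change coordinates in the space of utility profiles.

\begin{lemma}\label{relabel}
Let $V$ be an economy, let $\psi$ be a diffeomorphism of $\R^n$, and let
\[
F_i(x_i,\tilde u)=u_i-V_i(x_i,u_{-i}),\qquad u=\psi^{-1}(\tilde u).
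\]
Suppose that $D_{\tilde u}F$ is everywhere a P-matrix and that, for all $i$, $x_i$ and $\tilde u_{-i}$, the equation $F_i=0$ has a solution $\tilde u_i=\tilde V_i(x_i,\tilde u_{-i})$. Then $\tilde V$ is an economy, $\tilde e(p,\psi(u))=e(p,u)$, and $V$ and $\tilde V$ have the same equilibrium prices and allocations.
\end{lemma}

\begin{proof}
Since $\partial F_i/\partial\tilde u_i>0$, the solution is unique and smooth, and $\tilde V_i\geq\tilde u_i$ exactly when $F_i\leq0$. Thus $\tilde C_i(\psi(u))=C_i(u)$. On the boundary of this set, the gradients of $\tilde V_i$ and $V_i$ in $x_i$ are positively proportional. This gives Assumption 1. At a consistent pair, $I-\tilde J$ is $D_{\tilde u}F$ with each row divided by its diagonal entry, which gives Assumption 2. The rest follows from \eqref{eq}.
\end{proof}

\begin{theorem}\label{nested}
If $N$ violates (S2), no uniformly non-explosive economy on $N$ is identified, even if individual consumption is observed.
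\end{theorem}

\begin{proof}
Suppose that every circle that contains $j$ contains $k\neq j$. Let $\psi_j(u)=u_j+\varepsilon u_k$, and $\psi_i(u)=u_i$ for $i\neq j$. Then $F_i$ depends only on the coordinates of $\tilde u$ in $N_i$. The matrix $D_{\tilde u}F$ is $I-J_x(u)$ with $\varepsilon$ times column $j$ subtracted from column $k$. For small $\varepsilon>0$, it is everywhere a P-matrix with diagonal entries at least $1/2$, so that $F_i=0$ can be solved for $\tilde u_i$. Lemma~\ref{relabel} gives an economy on $N$ with the same equilibrium prices and allocations. At every equilibrium,
\[
\tilde\theta_{jk}-\theta_{jk}=\varepsilon\,\frac{A_{jj}A_{kk}-A_{jk}A_{kj}}{A_{kk}\,(A_{kk}-\varepsilon A_{kj})}>0,
\]
and so \eqref{same} fails.
\end{proof}

Theorems~\ref{ident} and~\ref{nested} and Proposition~\ref{residual} settle the reciprocal case.

\begin{corollary}\label{sharp}
Let $N$ be reciprocal, with $N_i\neq\{i\}$ for every $i$, and consider the uniformly non-explosive economies on $N$. If no individual's circle is contained in that of another, a residual set of them is identified. Otherwise, none is.
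\end{corollary}

With no restriction at all on who cares about whom, even suboptimality cannot be detected.

\begin{proposition}
Let $V$ be uniformly non-explosive, and fix prices $\bar p$. There is an economy on the complete network, with the same equilibrium prices and allocations as $V$ for all endowments, in which every equilibrium with prices $\bar p$ is Pareto optimal.
\end{proposition}

\begin{proof}
We measure welfare in money at $\bar p$: let $\psi_j(u)=\log e_j(\bar p,u)$. If $v_j(w_j,u_{-j})$ is indirect utility at $\bar p$, then $\psi_j(u)=\tilde u_j$ is equivalent to
\begin{equation}\label{ind}
u_j-v_j(\exp\tilde u_j,u_{-j})=0.
\end{equation}
By the envelope theorem, the Jacobian in $u$ of the system \eqref{ind} is $I-J_x(u)$ for some $x$, and so it has a uniformly bounded inverse. By Hadamard's theorem, a smooth map of $\R^n$ with this property is a diffeomorphism. So the system has a unique solution and, by \eqref{A}, $\psi$ is a diffeomorphism. The same argument applies when equation $i$ is replaced by $u_i-V_i(x_i,u_{-i})=0$, and it shows that $F_i=0$ can be solved for $\tilde u_i$.

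Let $\bar x=h(\bar p,u)$. Up to a positive scaling of its columns, $D_{\tilde u}F$ is
\[
(I-J_x(u))\,(I-J_{\bar x}(u))^{-1}.
\]
Let $x'$ agree with $x$ on a set of individuals $I_0$, and with $\bar x$ elsewhere. Replacing $x$ by $x'$ turns the rows of this product outside $I_0$ into rows of the identity. Its principal minor on $I_0$ is therefore
\[
\det(I-J_{x'}(u))\,/\det(I-J_{\bar x}(u))>0,
\]
and Lemma~\ref{relabel} applies. In the new economy, $\tilde E(\bar p,\tilde u)=\sum_j\exp\tilde u_j$ is strictly increasing. A Pareto improvement over an equilibrium with prices $\bar p$ would cost more than the aggregate endowment.
\end{proof}

Two problems remain open. The proof of Theorem~\ref{formula} does not display the polynomials $S$ and $R_{ij}$, and it gives no bound on the order of the derivatives they involve; an estimator would need both. And we do not know which networks with one-sided ties allow identification when (S2) holds but (S1) fails.

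\begin{thebibliography}{99}

\bibitem[Bergstrom(1970)]{bergstrom}
T.~C. Bergstrom. A ``Scandinavian consensus'' solution for efficient income distribution among nonmalevolent consumers. \emph{Journal of Economic Theory}, 2:383--398, 1970.

\bibitem[Bramoull\'e, Djebbari, and Fortin(2009)]{bdf}
Y.~Bramoull\'e, H.~Djebbari, and B.~Fortin. Identification of peer effects through social networks. \emph{Journal of Econometrics}, 150:41--55, 2009.

\bibitem[Brown and Matzkin(1996)]{bm}
D.~J. Brown and R.~L. Matzkin. Testable restrictions on the equilibrium manifold. \emph{Econometrica}, 64:1249--1262, 1996.

\bibitem[Carvajal(2010)]{carvajal}
A.~Carvajal. The testable implications of competitive equilibrium in economies with externalities. \emph{Economic Theory}, 45:349--378, 2010.

\bibitem[Chiappori, Ekeland, K\"ubler, and Polemarchakis(2004)]{cekp}
P.-A. Chiappori, I.~Ekeland, F.~K\"ubler, and H.~M. Polemarchakis. Testable implications of general equilibrium theory: a differentiable approach. \emph{Journal of Mathematical Economics}, 40:105--119, 2004.

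\bibitem[Connelly(2005)]{connelly}
R.~Connelly. Generic global rigidity. \emph{Discrete and Computational Geometry}, 33:549--563, 2005.

\bibitem[Debreu(1951)]{debreu}
G.~Debreu. The coefficient of resource utilization. \emph{Econometrica}, 19:273--292, 1951.

\bibitem[Dufwenberg, Heidhues, Kirchsteiger, Riedel, and Sobel(2011)]{dhkrs}
M.~Dufwenberg, P.~Heidhues, G.~Kirchsteiger, F.~Riedel, and J.~Sobel. Other-regarding preferences in general equilibrium. \emph{Review of Economic Studies}, 78:613--639, 2011.

\bibitem[Gale and Nikaido(1965)]{gn}
D.~Gale and H.~Nikaido. The Jacobian matrix and global univalence of mappings. \emph{Mathematische Annalen}, 159:81--93, 1965.

\bibitem[Heifetz, Minelli, and Polemarchakis(2023)]{hmp}
A.~Heifetz, E.~Minelli, and H.~Polemarchakis. Affective interdependence and welfare. arXiv:2305.10165, version of April 30, 2023.

\bibitem[Hirsch(1976)]{hirsch}
M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

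\bibitem[Hochman and Rodgers(1969)]{hr}
H.~M. Hochman and J.~D. Rodgers. Pareto optimal redistribution. \emph{American Economic Review}, 59:542--557, 1969.

\bibitem[Lacerda, Spirtes, Ramsey, and Hoyer(2008)]{lacerda}
G.~Lacerda, P.~Spirtes, J.~Ramsey, and P.~O. Hoyer. Discovering cyclic causal models by independent components analysis. In \emph{Uncertainty in Artificial Intelligence}, 2008.

\bibitem[Lachapelle et~al.(2022)]{lachapelle}
S.~Lachapelle, P.~Rodr\'iguez L\'opez, Y.~Sharma, K.~Everett, R.~Le~Priol, A.~Lacoste, and S.~Lacoste-Julien. Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA. In \emph{Causal Learning and Reasoning}, 2022.

\bibitem[Lang(2002)]{lang}
S.~Lang. \emph{Algebra}. Springer, revised 3rd edition, 2002.

\bibitem[Li, Zenou, and Zhou(2026)]{lzz}
C.~Li, Y.~Zenou, and J.~Zhou. When do markets work? Multiplex networks and efficiency. arXiv:2605.21117, 2026.

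\bibitem[Mas-Colell(1985)]{mascolell}
A.~Mas-Colell. \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press, 1985.

\bibitem[Parks(1991)]{parks}
R.~P. Parks. Pareto irrelevant externalities. \emph{Journal of Economic Theory}, 54:165--179, 1991.

\bibitem[Ray and Vohra(2020)]{rv}
D.~Ray and R.~Vohra. Games of love and hate. \emph{Journal of Political Economy}, 128:1789--1825, 2020.

\bibitem[Samuelson(1954)]{samuelson}
P.~A. Samuelson. The pure theory of public expenditure. \emph{Review of Economics and Statistics}, 36:387--389, 1954.

\bibitem[Winter(1969)]{winter}
S.~G. Winter. A simple remark on the second optimality theorem of welfare economics. \emph{Journal of Economic Theory}, 1:99--103, 1969.

\bibitem[Zheng, Ng, and Zhang(2022)]{znz}
Y.~Zheng, I.~Ng, and K.~Zhang. On the identifiability of nonlinear ICA: sparsity and beyond. In \emph{Advances in Neural Information Processing Systems}, 2022.

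\end{thebibliography}

\end{document}
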